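# FULL CONVERGENCE OF A NEWTON-TYPE METHOD FOR CONTINUOUS COMPLEMENTARITY PROBLEMS UNDER AN ANGLE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov and Svaiter constructed a Josephy–Newton method whose entire sequence of iterates converges on every solvable complementarity problem with a continuous monotone mapping $F$. We replace monotonicity by an angle condition. Call a solution $\bar x$ *sectorial* if there is $\theta<1$ such that $\langle v,x-\bar x\rangle\ge-\theta\|v\|\|x-\bar x\|$ for all $x\ge0$ and $v\in F(x)+N(x)$, where $N$ is the normal cone to the orthant. Our method takes regularized Newton steps, corrects them by an inner solver when necessary, and may return to earlier proximal centers. If $F$ is continuous, the problem is solvable, and every solution is sectorial, then the entire sequence converges to a solution. A variant that also searches over centers needs only one sectorial solution. This hypothesis includes the Minty condition, and the weak Minty condition with constant $\rho<1/L$ for $L$-Lipschitz $F$. We claim no efficiency for that variant. Uniformity of the angle bound cannot be dropped: no deterministic method using local information converges on all continuous $P_0$ problems with nonempty compact solution sets. For a quantitative subclass of $P_0$-functions, we prove dimension-free polynomial bounds on the work needed to reach a given residual when $F$ or its Jacobian is Lipschitz. With suitable parameters, convergence is Q-superlinear if the Jacobian is Hölder continuous near the limit and is a $P$-matrix there.

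**Key words.** nonlinear complementarity problem, Newton method, proximal point method, nonmonotone mapping, global convergence, superlinear convergence

**AMS subject classifications.** 90C30, 90C33

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous. The nonlinear complementarity problem $\mathrm{NCP}(F)$ asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad\langle x,F(x)\rangle=0.\tag{1.1}$$

Equivalently, $0\in F(x)+N(x)$, where $N(x)$ is the normal cone to $\mathbb R^n_+$ at $x$. A regularized version of Josephy's Newton method [12] replaces (1.1), at an iterate $x^k$, by the linear complementarity problem (LCP)

$$0\in F(x^k)+(G_k+\mu_kI)(y-x^k)+N(y),\tag{1.2}$$

where $\mu_k>0$ and $G_k$ is the Jacobian of $F$ or a substitute for it.

Solodov and Svaiter [21] combined (1.2) with a linesearch and a projection onto a separating hyperplane. Their main result [21, Theorem 3.2] is that the entire sequence of iterates converges to a solution if $F$ is continuous and monotone and a solution exists. The solution set may be unbounded. The rate is superlinear if the Jacobian is positive definite at the solution and Hölder continuous near it [21, Theorem 4.3].

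Much of the later work concerns rates. Superlinear convergence is known under error bounds that allow nonisolated solutions [6, 14]. For smooth monotone problems, optimal or nearly optimal global rates are obtained in [11, 23]; see also [2]. Our subject is the monotonicity hypothesis itself.

Separation by hyperplanes still works if every solution $\bar x$ is a *Minty solution*, that is, if $\langle F(x),x-\bar x\rangle\ge0$ for all $x\ge0$ [20]. Ye and He [22] showed that one Minty solution suffices when all hyperplanes are retained. To our knowledge, this is the weakest standard hypothesis under which projection methods are known to converge for merely continuous $F$. For $L$-Lipschitz $F$, one can go on to the *weak Minty condition* [8],

$$\langle v,x-\bar x\rangle\ge-\rho\|v\|^2\qquad\text{for all }x\ge0,\ v\in F(x)+N(x).\tag{1.3}$$

The range $\rho L<1/2$ is treated in [15], and residual bounds for $\rho L<1$ are given in [1]. Monotonicity with respect to non-Euclidean norms is studied in [7]. These analyses rest on an operator that does not increase the distance to a solution.

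A different extension is to $P_0$-*functions*. These are mappings such that, whenever $x\ne y$, some index $i$ has $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$. For such problems with a nonempty compact solution set, the regularization method of Facchinei and Kanzow [10] produces a bounded sequence whose accumulation points are solutions. The introduction of [21] contrasts that weaker conclusion under a weaker structural hypothesis with full convergence under monotonicity. This raises the question of how far full convergence extends.

We call a solution $\bar x$ **sectorial** if there is $\theta\in[0,1)$, possibly depending on $\bar x$, such that

$$\langle v,x-\bar x\rangle\ge-\theta\,\|v\|\,\|x-\bar x\|\qquad\text{for all }x\ge0,\ v\in F(x)+N(x).\tag{1.4}$$

Monotonicity gives $\theta=0$, whereas $\theta=1$ would impose nothing. Related angle inequalities, imposed on derivatives, appear in the study of invertibility of Sobolev mappings [13]. We prove the following.

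1. If $F$ is continuous, the problem is solvable, and all solutions are sectorial, then the iterates of Algorithm 2.1 converge to a solution. With an added search, one sectorial solution suffices (Theorem 3.2). Neither variant knows $\theta$. Minty solutions are sectorial, and so are weak Minty solutions with $\rho L<1$.
2. One cannot replace (1.4) by strict inequality with $\theta=1$. Even for $n=2$, no deterministic method using local information converges on all continuous $P_0$ problems with nonempty compact solution sets (Theorem 3.3).
3. On the class defined by (2.2) below, the work needed to reach a given residual has dimension-free polynomial bounds if $F$ or $\nabla F$ is Lipschitz (Theorem 4.3).
4. The superlinear convergence of [21] is retained, with a $P$-matrix in place of a positive definite Jacobian (Theorem 5.1).

The added generality has a cost. When the Newton point fails our accuracy test, we solve a regularized nonlinear problem approximately, whereas [21] needs only a linesearch.

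The outer steps are inexact proximal steps in the sense of Rockafellar [17]. Under (1.4), however, such a step may increase the distance to a solution. We obtain convergence from a rule for withdrawing proximal centers. The proof is akin to finite-injury and tree-search arguments in computability theory [19].

## 2. The algorithm

The norm $\|\cdot\|$ is Euclidean, and $[\cdot]^+$ is the projection onto $\mathbb R^n_+$. For a mapping $\Phi$ and a point $x\ge0$, define

$$\operatorname{res}_\Phi(x):=\operatorname{dist}\bigl(0,\Phi(x)+N(x)\bigr).$$

The element of least norm in $\Phi(x)+N(x)$ has components $\Phi_i(x)$ if $x_i>0$, and $\min\{\Phi_i(x),0\}$ if $x_i=0$. Thus the residual costs one evaluation and bounds $\|\min\{x,\Phi(x)\}\|$ from above. The graph of $F+N$ is closed, and

$$(w_i-w_i')(x_i-x_i')\ge0\qquad\text{for all }i,\ w\in N(x),\ w'\in N(x').\tag{2.1}$$

A matrix $M$ is a $P$-matrix if $\max_ih_i(Mh)_i>0$ for all $h\ne0$. Every LCP with a $P$-matrix has exactly one solution [5].

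We first describe the scope of (1.4). For $\gamma\in(0,1]$, call $F$ a $P_0(\gamma)$-*function* if

$$\bigl\|[\operatorname{sign}(x-y)\circ(F(x)-F(y)+\mu(x-y))]^+\bigr\|\ge\gamma\mu\|x-y\|\tag{2.2}$$

for all $x,y\ge0$ and $\mu>0$. Here $\circ$ is the componentwise product and $\operatorname{sign}0=0$. For a $P_0$-function and $x\ne y$, the left side is positive; (2.2) asks for a proportional lower bound.

**PROPOSITION 2.1.** *Let $F$ be continuous.*

(a) *Every Minty solution is sectorial with $\theta=0$.*

(b) *If a solution $\bar x$ satisfies (1.3), $\|F(x)-F(\bar x)\|\le L\|x-\bar x\|$ for all $x\ge0$, and $\rho L<1$, then $\bar x$ is sectorial with $\theta=\sqrt{\rho L}$.*

(c) *If $F$ is a $P_0(\gamma)$-function, then every solution is sectorial with $\theta=\sqrt{1-\gamma^2}$. Moreover, for $\Phi=F+\mu(\cdot-a)$ with $\mu>0$ and $a\in\mathbb R^n$,*

$$\|b-b'\|\ge\gamma\mu\|x-x'\|\qquad\text{if }b\in\Phi(x)+N(x),\ b'\in\Phi(x')+N(x').\tag{2.3}$$

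(d) *Suppose that $F$ is a $P_*(\kappa)$-function (see [24]): for all $x,y\ge0$, the products $t_i=(x_i-y_i)(F_i(x)-F_i(y))$ satisfy $\sum t_i\ge-4\kappa\sum t_i^+$. Then (2.2) holds with $\gamma=1/(1+4\kappa)$. In particular, it holds with $\gamma=1$ for monotone $F$.*

(e) *Suppose that $F$ is accretive in a norm $\|\cdot\|_\diamond$ that depends only on the absolute values of the coordinates: $\|x-y+t(F(x)-F(y))\|_\diamond\ge\|x-y\|_\diamond$ for all $x,y\ge0$ and $t>0$. Then (2.2) holds with some $\gamma$ depending only on that norm.*

*Proof.* Part (a) holds because $\langle w,x-\bar x\rangle\ge0$ for $w\in N(x)$.

For (b), let $h=x-\bar x$ and $v\in F(x)+N(x)$. Since $-F(\bar x)\in N(\bar x)$, (2.1) gives $\langle v,h\rangle\ge\langle F(x)-F(\bar x),h\rangle\ge-L\|h\|^2$. Hence

$$-\langle v,h\rangle\le\min\{\rho\|v\|^2,L\|h\|^2\}\le\sqrt{\rho L}\,\|v\|\|h\|.$$

For (c), relation (2.1) shows that $\operatorname{sign}(x-x')\circ(b-b')$ dominates $\operatorname{sign}(x-x')\circ(\Phi(x)-\Phi(x'))$ componentwise. This proves (2.3). Taking $x'=a=\bar x$ and $b'=0$ gives $\|h+v/\mu\|\ge\gamma\|h\|$ for all $\mu>0$. If $\langle v,h\rangle<0$, choose $1/\mu=-\langle v,h\rangle/\|v\|^2$. The result is $\langle v,h\rangle^2\le(1-\gamma^2)\|v\|^2\|h\|^2$.

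For the last two parts, put $h=x-y$ and $d=F(x)-F(y)$, and let $q=[\operatorname{sign}(h)\circ(d+\mu h)]^+$. In (d), the number $Q=\sum(t_i+\mu h_i^2)^+$ satisfies

$$Q\ge\mu\|h\|^2+\sum t_i\ge\mu\|h\|^2-4\kappa Q.$$

Since $Q=\sum|h_i|q_i\le\|h\|\|q\|$, (2.2) follows.

In (e), suppose first that $h$ has no zero coordinate. For small $s>0$, the vector $h+sd/\mu$ has the signs of $h$, so

$$|h+sd/\mu|\le(1-s)|h|+sq/\mu$$

componentwise. Absolute norms are monotone. Thus $\|h\|_\diamond\le(1-s)\|h\|_\diamond+s\|q\|_\diamond/\mu$, that is, $\|q\|_\diamond\ge\mu\|h\|_\diamond$. In general, for each $i$ with $h_i=0$, increase $x_i$ slightly if $d_i\le0$, and increase $y_i$ otherwise. The corresponding $q_i$ tends to zero with the perturbation, so the inequality passes to the limit. Equivalence of norms completes the proof. $\square$

For example, $F(x)=(0,\ x_2-2-\sin x_1)$ is accretive in the maximum norm, so all its solutions are sectorial. They form the unbounded nonconvex curve $x_2=2+\sin x_1$, $x_1\ge0$. None of them satisfies (1.3), for any $\rho$. Indeed, given a solution $\bar x$, take a solution $x'$ with $d=\bar x_2-x_2'\ne0$, and let $x=x'+(0,td)$ with $t>0$ small. Then $\langle F(x),x-\bar x\rangle=-t(1-t)d^2$, while $\|F(x)\|^2=t^2d^2$. The pair $x,\bar x$ also shows that $F$ is not a $P_*(\kappa)$-function.

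The algorithm uses the following consequence of (1.4): a proximal step from a center near a sectorial solution is short, however small the regularization parameter. A long step therefore shows that the center was poorly placed.

We keep a stack of centers $a_0,\dots,a_m$, called *anchors*. The anchor at level $m\ge1$ is allowed steps of length at most $r_m:=2^{-m}$. A short step creates a new anchor, called a *child* of $a_m$. A long step removes $a_m$, and the method resumes from $a_{m-1}$. The counter $c_m$ records how many children $a_m$ has had.

**ALGORITHM 2.1.** Choose $x^0\ge0$ and either the *plain* or the *search* variant. For the latter, fix a sequence $u^1,u^2,\dots$ that is dense in $\mathbb R^n$ and satisfies $\|u^j\|\le j$. Set $a_0:=x^0$ and $c_0:=m:=k:=0$.

*Newton Step.* Set $x^k:=a_m$, and stop if $\operatorname{res}_F(x^k)=0$. Choose $\mu_k>0$ and $G_k$ such that $G_k+\mu_kI$ is a $P$-matrix. Put

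$$\Phi_k(x):=F(x)+\mu_k(x-x^k),\qquad\eta_k:=\frac{r_m}{k+1}.$$

Let $y^k$ solve (1.2). Go to the Anchor Step if

$$\operatorname{res}_{\Phi_k}(y^k)\le\mu_k\eta_k.\tag{2.4}$$

*Correction Step.* Replace $y^k$ by any nonnegative point satisfying (2.4).

*Anchor Step.* If $m\ge1$ and $\|y^k-x^k\|>r_m$, remove $a_m$ and set $m:=m-1$. In the search variant, removal also takes place if $m\ge1$ and $c_m=m+1$. If there is no removal, create the child

$$a_{m+1}:=\begin{cases}y^k&\text{in the plain variant, or if }c_m=0,\\ [a_m+r_mu^{c_m}]^+&\text{otherwise,}\end{cases}$$

and set $c_m:=c_m+1$, $c_{m+1}:=0$, and $m:=m+1$.

Increase $k$ by one and return to the Newton Step.

Any positive semidefinite $G_k$ is admissible. The global analysis uses only (2.4), so it permits unbounded matrices $G_k$ and arbitrary nonnegative approximations to the solution of (1.2). We show next that the Correction Step can be completed with finitely many evaluations of $F$.

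## 3. Global convergence analysis

The following lemma takes the place of the separation argument in [21].

**LEMMA 3.1.** *Let $F$ be continuous, let $\bar x$ be a sectorial solution, and put $K=(1-\theta^2)^{-1/2}$. Let $\Phi=F+\mu(\cdot-a)$, where $a\ge0$ and $\mu>0$. Then $\mathrm{NCP}(\Phi)$ has a solution. Moreover, every $y\ge0$ with $\operatorname{res}_\Phi(y)\le\mu\eta$ satisfies*

$$\|y-\bar x\|\le K(\|a-\bar x\|+\eta),\qquad\|y-a\|\le2K(\|a-\bar x\|+\eta).\tag{3.1}$$

*Proof.* Take $b\in\Phi(y)+N(y)$ with $\|b\|\le\mu\eta$, and let $a'=a+b/\mu$. Then $\mu(a'-y)\in F(y)+N(y)$. With $s=\|a'-y\|$ and $t=\|\bar x-y\|$, condition (1.4) gives $\langle a'-y,\bar x-y\rangle\le\theta st$. Therefore

$$\|a'-\bar x\|^2\ge s^2+t^2-2\theta st\ge(1-\theta^2)\max\{s,t\}^2.$$

Since $\|a'-a\|\le\eta$ and $K\ge1$, this proves (3.1).

For existence, let $R>2K\|a-\bar x\|$ and $X_R=\{x\ge0:\|x-a\|\le R\}$. By Brouwer's theorem, the mapping

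$$x\mapsto P_{X_R}(x-\Phi(x))\tag{3.2}$$

has a fixed point $y$, where $P_{X_R}$ is the projection onto $X_R$. The orthant meets the interior of the ball, so their normal cones add. Thus

$$0\in\Phi(y)+\tau(y-a)+N(y)$$

for some $\tau\ge0$, with $\tau=0$ unless $\|y-a\|=R$. Estimate (3.1), with $\mu+\tau$ in place of $\mu$ and with $\eta=0$, gives $\|y-a\|<R$. Hence $\tau=0$. $\square$

To carry out the Correction Step, associate with $x\ge0$ the point $y=[x-\Phi_k(x)]^+$. Then

$$\Phi_k(y)-\Phi_k(x)+x-y\in\Phi_k(y)+N(y).$$

The vector on the left is continuous in $x$ and vanishes at solutions of $\mathrm{NCP}(\Phi_k)$. Consequently, any procedure with such a solution as an *accumulation point* yields (2.4) after finitely many steps.

For monotone $F$, the method of [21] is one choice. Section 4 gives two others for $P_0(\gamma)$-functions. In general, one can apply a simplicial algorithm to (3.2). Such algorithms use only function values to generate approximate fixed points of any accuracy for a continuous self-map of a compact convex set [9]. Interleave the runs for $R=1,2,\dots$. By the preceding proof, every fixed point solves $\mathrm{NCP}(\Phi_k)$ once $R$ is large.

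We can now state the main result.

**THEOREM 3.2.** *Let $F$ be continuous and let $\mu_k\to0$. Suppose that one of the following holds:*

(a) *the plain variant is used, $\mathrm{NCP}(F)$ is solvable, and every solution is sectorial;*

(b) *the search variant is used, and $\mathrm{NCP}(F)$ has at least one sectorial solution.*

*Then Algorithm 2.1 is well defined. It either stops at a solution or generates a sequence $\{x^k\}$ that converges to a solution. In case (a), $\{y^k\}$ has the same limit.*

*Proof.* The algorithm is well defined by Lemma 3.1. Assume that it does not stop. By (2.4),

$$\operatorname{res}_F(y^k)\le\mu_k(\|y^k-x^k\|+\eta_k).\tag{3.3}$$

We regard anchors created at different iterations as distinct, even if they coincide as points. Call an anchor *permanent* if it is never removed. The anchor $a_0$ is permanent.

*Step 1: it suffices to find a permanent anchor at every level.* Let $p_i$ be a permanent anchor at level $i$ for each $i$. A child of an anchor at level $m\ge1$ lies within distance $mr_m$ of it. Hence, for $i\ge1$, all iterates after the creation of $p_i$ satisfy

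$$\|x^k-p_i\|\le\sum_{m\ge i}m2^{-m}.$$

Thus $\{x^k\}$ is a Cauchy sequence, and its limit $x^*$ is also the limit of $\{p_i\}$.

Let $k_i$ be the iteration at which $p_{i+1}$ is created. For $i\ge1$, we have $x^{k_i}=p_i$ and $\|y^{k_i}-p_i\|\le r_i$. Therefore $y^{k_i}\to x^*$, and (3.3) gives $\operatorname{res}_F(y^{k_i})\le2\mu_{k_i}r_i\to0$. Since $F+N$ has a closed graph, $x^*$ is a solution. In case (a) it is sectorial, and (3.1) gives $y^k\to x^*$.

*Step 2: case (a).* Suppose that a permanent anchor $p$ at level $i$ has no permanent child. Then the algorithm returns to $p$ infinitely often and creates children $y^k$ for all $k$ in an infinite set $\mathcal K$.

By (3.1), applied with any solution, these children are bounded. By (3.3), their residuals tend to zero. They therefore have an accumulation point $\bar x$ that is a solution. Let $K$ be its constant in Lemma 3.1. Choose $k\in\mathcal K$ such that the child $a=y^k$ satisfies

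$$2K\Bigl(\|a-\bar x\|+\frac1{k+1}\Bigr)\le r_{i+1}.$$

At every later iteration $l$ at which $a$ is on top of the stack, we have $\eta_l\le1/(k+1)$. Hence (3.1) gives $\|y^l-a\|\le r_{i+1}$, and $a$ is never removed. This is a contradiction. By induction, every level has a permanent anchor.

*Step 3: case (b).* An anchor at level $m\ge1$ is removed at the latest after its $m+1$ children have been removed. Thus a permanent anchor at such a level has a permanent child. It remains to find a permanent anchor at level 1.

Let $\bar x$ be a sectorial solution, with constant $K$. By density and compactness, there is $M\ge1$ such that every point of the unit ball lies within $1/(8K)$ of one of $u^1,\dots,u^M$. Define

$$\delta_m:=\frac{r_m}{4K}\quad(m\ge M),\qquad\delta_m:=\frac{\delta_{m+1}}{2K}\quad(1\le m<M).$$

Then $\delta_m\le r_m/(4K)$ for all $m\ge1$, and the ratios $r_m/\delta_m$ are bounded. Choose $k_0$ such that $r_m/(k+1)\le\delta_m$ for all $m\ge1$ and $k\ge k_0$.

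Call an anchor $a$ at level $m\ge1$ *close* if it is created at an iteration $k\ge k_0$ and $\|a-\bar x\|\le\delta_m$. Whenever a close anchor is on top, (3.1) gives

$$\|y^k-a\|\le4K\delta_m\le r_m,\qquad\|y^k-\bar x\|\le2K\delta_m.\tag{3.4}$$

It can therefore be removed only after all its $m+1$ children have been created and removed.

One of those children is close. If $m<M$, the first child is close by (3.4). If $m\ge M$, the point $(\bar x-a)/r_m$ lies in the unit ball, so some $j\le M\le m$ satisfies

$$\|[a+r_mu^j]^+-\bar x\|\le\|a+r_mu^j-\bar x\|\le\frac{r_m}{8K}=\delta_{m+1}.$$

Thus every removal of a close anchor is preceded by the removal of another close anchor. There can be no first such removal, so all close anchors are permanent.

If $a_0$ had no permanent child, it would create the children $[x^0+u^j]^+$ for all $j\ge1$. Infinitely many of these lie within $\delta_1$ of $\bar x$, so one of them would be close, and hence permanent. This contradiction completes the proof. $\square$

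*Remark.* Lemma 3.1 and Theorem 3.2 use only that the orthant is closed and convex. They hold for variational inequalities over any nonempty closed convex set if, say, $G_k$ is positive semidefinite.

In that setting, a simple example shows why anchors must sometimes be removed. Take the whole plane, identified with $\mathbb C$, any $\theta\in(0,1)$, and any prescribed positive sequence $\{\mu_k\}$. Let $\cos\psi=-\theta$, and choose a positive continuous function $\varphi$ with $\varphi(K^{k+1})=\theta\mu_k$ for all $k$. The only zero of $F(x)=\varphi(|x|)e^{i\psi}x$ is sectorial. Yet $x^k=(1+\theta e^{i\psi})^{-k}$ is an exact proximal sequence, and $|x^k|=K^k\to\infty$.

We next show that a hypothesis such as (1.4) is needed, however much searching is allowed. A *deterministic local method* chooses, at each step $k\ge1$, a query point $q^k$ and an approximation $x^k$. Both are determined by the restrictions of $F$ to arbitrarily small neighborhoods of $q^1,\dots,q^{k-1}$. This covers deterministic methods that make finitely many evaluations of $F$ and of any existing derivatives per iteration, since approximations may be repeated.

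The proof combines the usual adversary for bisection (cf. [18]) with a switching argument of the kind used to show that accumulation points cannot be selected by a convergent computation (cf. [3]).

**THEOREM 3.3.** *For every deterministic local method, there is a continuous $P_0$-function $F:\mathbb R^2\to\mathbb R^2$ such that $\mathrm{NCP}(F)$ has a nonempty compact solution set and $\{x^k\}$ does not converge to a solution. Moreover, every solution $\bar x$ of this problem satisfies*

$$\langle v,x-\bar x\rangle>-\|v\|\|x-\bar x\|\qquad\text{for all }x\ge0,\ x\ne\bar x,\ 0\ne v\in F(x)+N(x).\tag{3.5}$$

*Proof.* Let $g(t)=\min\{t-2,0\}+\max\{t-3,0\}$, and consider

$$F(x)=\bigl(f(x_1),\ g(x_2)+e(x_1)\bigr).$$

Here $f$ is continuous and strictly increasing with a zero $c\in(1,2)$, and $e$ is continuous with $|e|\le1$. Every such $F$ is a $P_0$-function: use the first index if $x_1\ne y_1$, and the second otherwise. By the $P_0$ property and (2.1), no $v\in F(x)+N(x)$ is a negative multiple of $x-\bar x\ne0$. This gives (3.5).

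With $s=e(c)$, the solution set is

$$\{(c,2-s)\}\ \text{ if }s>0,\qquad\{c\}\times[2,3]\ \text{ if }s=0,\qquad\{(c,3-s)\}\ \text{ if }s<0.$$

Say that a point $x$ *agrees* with $s\ne0$ if $s>0$ and $x_2<2$, or if $s<0$ and $x_2>3$.

We construct $f$ and $e$ along the run. Put $I_0=[1,2]$ and $s_0=1$. Let $f(t)=t-2$ for $t\le1$ and $f(t)=t-1$ for $t\ge2$, and let $e=1$ on both half-lines.

Before step $k$, the functions are defined outside the interior of a closed interval $I_{k-1}$, which contains the first coordinate of no earlier query. Thus $q^k$ and $x^k$ are already determined. Set $s_k=-s_{k-1}/2$ if $x^k$ agrees with $s_{k-1}$, and $s_k=s_{k-1}$ otherwise. In the interior of $I_{k-1}$, choose a nondegenerate interval $I_k=[\alpha_k,\beta_k]$ that has at most half its length and avoids $q_1^k$. Define

$$f(\alpha_k)=-2^{-k},\qquad f(\beta_k)=2^{-k},\qquad e(\alpha_k)=e(\beta_k)=s_k,$$

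and interpolate linearly on the two components of $I_{k-1}\setminus I_k$.

The intervals shrink to a point $c$. The sequence $\{s_k\}$ is eventually constant or tends to zero; let $s$ be its limit. Setting $f(c)=0$ and $e(c)=s$ gives functions of the required kind, consistent with all the answers.

If $s_k$ changes infinitely often, then $x_2^k<2$ and $x_2^k>3$ both occur infinitely often, so $\{x^k\}$ diverges. Otherwise $s\ne0$, and $x^k$ fails to agree with $s$ for all large $k$. The points that agree with $s$ form an open set containing the unique solution, so $\{x^k\}$ does not converge to it. $\square$

## 4. Complexity analysis

In this section, $F$ is a $P_0(\gamma)$-function and $\Phi=F+\mu(\cdot-a)$, with $\mu>0$ and $a\in\mathbb R^n$. We give two implementations of the Correction Step.

The first is a version of Ralph's path search [16]. Start from $x\ge0$ and $t=1$, and repeat the following trial.

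*Damped Newton trial.* Let $b$ be the element of least norm in $\Phi(x)+N(x)$, and solve the LCP

$$(1-t)b\in\Phi(x)+\nabla\Phi(x)(z-x)+N(z).\tag{4.1}$$

If $\operatorname{res}_\Phi(z)\le(1-t/2)\|b\|$, the trial succeeds: set $x:=z$ and $t:=\min\{1,2t\}$. Otherwise set $t:=t/2$.

**LEMMA 4.1.** *Let $F$ be a continuously differentiable $P_0(\gamma)$-function. Suppose that the initial residual is at most $B_0$, and let $0<\tau<B_0$. Then (4.1) is always uniquely solvable, and finitely many trials give $\operatorname{res}_\Phi(x)\le\tau$. If $\nabla F$ is $L$-Lipschitz on $\mathbb R^n_+$ with $L>0$, the number of trials is*

$$O\Bigl(1+\frac{LB_0}{\gamma^2\mu^2}+\log\frac{B_0}\tau\Bigr).$$

*Proof.* For $x>0$, apply (2.2) to $x+sh$ and $x$, divide by $s$, and let $s\downarrow0$. This shows that the linear mapping $\nabla F(x)$ satisfies (2.2). By continuity, the same holds for all $x\ge0$. Thus $\nabla\Phi(x)$ is a $P$-matrix, and (2.3) applied to the linearization gives $\|z-x\|\le t\|b\|/(\gamma\mu)$. Also,

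$$\operatorname{res}_\Phi(z)\le(1-t)\|b\|+\|F(z)-F(x)-\nabla F(x)(z-x)\|.\tag{4.2}$$

The residual at $x$ never increases. By (2.3), all points $x$ and $z$ therefore lie in a fixed bounded set. Uniform continuity of $\nabla F$ on bounded sets shows that the last term in (4.2) is at most $t\|b\|/2$ whenever $t$ is below a fixed positive threshold. Hence $t$ stays bounded away from zero, and the tolerance is reached.

In the Lipschitz case, put $\beta=\gamma^2\mu^2/L$. The last term in (4.2) is at most $t^2\|b\|^2/(2\beta)$, so a trial succeeds if $t\|b\|\le\beta$.

Start a number $B$ at $B_0$, and multiply it by $1-t/2$ at each success. Then $B\ge\|b\|$, and

$$t\ge\min\{1,\beta/(2B)\}$$

holds throughout. Indeed, a failure requires $t>\beta/B$, while a success doubles $t$, up to the cap 1, and reduces $B$ by at most one half.

Each success therefore reduces $B$ by at least $\min\{B/2,\beta/4\}$. So there are at most $1+4B_0/\beta+\log_2(B_0/\tau)$ successes. By the lower bound on $t$, the failures outnumber the successes by at most $\log_2(1+2B_0/\beta)$. $\square$

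The second implementation uses no derivatives, but it needs $\gamma$ and a Lipschitz constant $L$ of $F$. It is a computational form of the classical continuation argument in the resolvent parameter; see [4, Proposition 7.1]. For $x\ge0$, define $H(\Phi,x)$ recursively by

$$H(\Phi,x):=\begin{cases}[x-\Phi(x)/\mu]^+&\text{if }\mu\ge2L,\\ H\bigl(\Phi',H(\Phi',x)\bigr)&\text{if }\mu<2L,\end{cases}\qquad\Phi':=\Phi+\frac{\gamma\mu}5(\cdot-x).$$

The mapping $\Phi'$ has the same form as $\Phi$, with parameter $\mu'=(1+\gamma/5)\mu$.

**LEMMA 4.2.** *Let $F$ be a $P_0(\gamma)$-function that is $L$-Lipschitz on $\mathbb R^n_+$. Then $z=H(\Phi,x)$ satisfies $\operatorname{res}_\Phi(z)\le\operatorname{res}_\Phi(x)/2$. Computing it takes at most $2(1+2L/\mu)^{4/\gamma}$ evaluations of $F$ and as many projections.*

*Proof.* Let $B=\operatorname{res}_\Phi(x)$. We use induction on the depth of the recursion.

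If $\mu\ge2L$, then $0\in\Phi(x)+\mu(z-x)+N(z)$, and (2.1) gives $\|z-x\|\le B/\mu$. Furthermore, $F(z)-F(x)\in\Phi(z)+N(z)$. Hence $\operatorname{res}_\Phi(z)\le LB/\mu\le B/2$.

If $\mu<2L$, then $\operatorname{res}_{\Phi'}(x)=B$, and the induction hypothesis gives $\operatorname{res}_{\Phi'}(z)\le B/4$. By (2.3), $\|z-x\|\le5B/(4\gamma\mu')$. Therefore

$$\operatorname{res}_\Phi(z)\le\frac B4+\frac{\gamma\mu}5\|z-x\|\le\frac B2.$$

Since $\log_2(1+\gamma/5)\ge\gamma/4$ on $(0,1]$, the depth is at most $1+(4/\gamma)\log_2(1+2L/\mu)$. The work doubles with each level. $\square$

**THEOREM 4.3.** *Let $F$ be a continuous $P_0(\gamma)$-function, and let $\bar x$ solve $\mathrm{NCP}(F)$. Run the plain variant with $\mu_k=2^{-k}$, starting each Correction Step at $y^{k-1}$, where $y^{-1}=x^0$. For $\varepsilon\in(0,1]$, put*

$$\Delta=\max\Bigl\{\frac{3(\|x^0-\bar x\|+1)}{\gamma^2},\ \operatorname{res}_F(x^0)\Bigr\},\qquad\ell=\log_2\frac\Delta\varepsilon.$$

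*Then a point $y$ with $\operatorname{res}_F(y)\le\varepsilon$ is found within the following total work.*

(a) *If $\nabla F$ is $L$-Lipschitz on $\mathbb R^n_+$, $G_k=\nabla F(x^k)$, and damped Newton trials are used, the number of LCPs and of evaluations of $F$ and $\nabla F$ is*

$$O\Bigl(\frac{L\Delta^2}{\gamma^2\varepsilon}+\ell^2\Bigr).$$

(b) *If $F$ is $L$-Lipschitz on $\mathbb R^n_+$, $G_k=0$, and $H$ is applied repeatedly, the number of projections and of evaluations of $F$ is*

$$O\bigl((1+12L\Delta/\varepsilon)^{4/\gamma}\,\ell^2\bigr).$$

*The implied constants are absolute.*

*Proof.* Lemma 3.1 applies with $K=1/\gamma$. Let $D=\|x^0-\bar x\|$. Every anchor at level 1 lies within $K(D+1)$ of $\bar x$, and its descendants lie within $\sum_{m\ge1}r_m=1$ of it. Applying (3.1) once more shows that all $x^k$ and $y^k$ lie within $3K^2(D+1)\le\Delta$ of $\bar x$. By (3.3),

$$\operatorname{res}_F(y^k)\le3\Delta\mu_k,\qquad\operatorname{res}_{\Phi_k}(y^{k-1})\le8\Delta\mu_k.$$

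Thus only iterations with $2^k\le6\Delta/\varepsilon$ are needed, and there are $O(\ell)$ of them.

Since $m\le k$, we have $\eta_k\ge4^{-k}$. A Correction Step must therefore reduce the residual by a factor of at most $8\Delta4^k$, whose logarithm is $O(\ell)$. In case (a), Lemma 4.1 bounds its cost by $O(L\Delta2^k/\gamma^2+\ell)$. In case (b), it needs $O(\ell)$ applications of $H$, with $2L/\mu_k\le12L\Delta/\varepsilon$. Summing over $k$ proves both bounds. $\square$

## 5. Local convergence analysis

Near a regular limit, corrections and removals cease, and each iteration solves a single LCP.

**THEOREM 5.1.** *Under the assumptions of Theorem 3.2, let $\{x^k\}$ be infinite, with limit $x^*$. Suppose that $\nabla F$ exists and is Hölder continuous of degree $p\in(0,1]$ near $x^*$, and that $\nabla F(x^*)$ is a $P$-matrix. Suppose also that, for all large $k$,*

$$G_k=\nabla F(x^k),\qquad\min\{2^{-k},\operatorname{res}_F(x^k)^p\}\le\mu_k\le2^{-k}.\tag{5.1}$$

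*Then $x^{k+1}$ is the solution of (1.2) for all large $k$, and $x^k\to x^*$ Q-superlinearly. If $\mu_k$ equals the lower bound in (5.1), the residuals converge with Q-order at least $1+p$.*

*Proof.* Put $M_k=G_k+\mu_kI$ and $\sigma_k=\operatorname{res}_F(x^k)$, and let $z^k$ solve (1.2). Since $M_k\to\nabla F(x^*)$, there is $c>0$ such that

$$\max_ih_i(M_kh)_i\ge c\|h\|^2\qquad\text{for all }h\text{ and all large }k.\tag{5.2}$$

Let $v$ be the element of least norm in $F(x^k)+N(x^k)$, and let $h=z^k-x^k$. By (2.1), $h_i(M_kh)_i\le-h_iv_i$ for every $i$. Also, $F(z^k)-F(x^k)-G_kh\in\Phi_k(z^k)+N(z^k)$. Hence

$$\|z^k-x^k\|\le\sigma_k/c,\qquad\operatorname{res}_{\Phi_k}(z^k)=O(\sigma_k^{1+p}),\tag{5.3}$$

where the second estimate holds whenever $k$ is large and $\sigma_k$ is small.

Suppose that $x^k=y^{k-1}$ has just been created at a level $m\ge2$. This happens for arbitrarily large $k$, because each permanent anchor has a first child. By (3.3),

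$$\sigma_k\le2\mu_{k-1}r_{m-1}\le8\cdot2^{-k}r_m.$$

For large $k$, (5.3) then gives $\|z^k-x^k\|\le r_m$. By (5.1), it also gives

$$\frac{\operatorname{res}_{\Phi_k}(z^k)}{\mu_k}=O\bigl(\max\{2^k\sigma_k^{1+p},\sigma_k\}\bigr)=O(2^{-kp}r_m),$$

with constants independent of $m$. The last quantity is below $r_m/(k+1)$ for large $k$. Thus $z^k$ passes (2.4). Since $c_m=0$, it becomes the next anchor in either variant. By induction, $x^{k+1}=z^k$ at all later iterations.

Finally, let $d=x^{k+1}-x^*$. Applying (2.1) at $x^{k+1}$ and $x^*$ gives, for every $i$,

$$d_i(M_kd)_i\le d_i\bigl(F(x^*)-F(x^k)-M_k(x^*-x^k)\bigr)_i.$$

By (5.2) and Hölder continuity,

$$\|x^{k+1}-x^*\|=O\bigl((\mu_k+\|x^k-x^*\|^p)\,\|x^k-x^*\|\bigr),$$

which proves Q-superlinear convergence. Moreover, (5.3) yields $\sigma_{k+1}=O(\sigma_k^{1+p}+\mu_k\sigma_k)$, and the last assertion follows. $\square$

*Remark.* If $F$ is monotone and its Jacobian at a solution is positive definite, that solution is unique. Theorem 5.1 therefore covers every problem treated in [21, Theorem 4.3]. The choice $\mu_k=2^{-k}$ is admissible in Theorems 3.2, 4.3, and 5.1 simultaneously.

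## 6. Concluding remarks

For continuous complementarity problems, convergence of the entire sequence can be secured as soon as one solution satisfies (1.4) with some $\theta<1$. If all solutions do, no search over centers is needed. The corresponding strict inequality with $\theta=1$ is insufficient for every deterministic local method.

We have no complexity bound for the search variant or for the simplicial Correction Step. The bounds of Theorem 4.3 concern residuals and are not claimed to be optimal; for smooth monotone problems, the methods of [11, 23] have better rates. It would be useful to determine the optimal rates for $P_0(\gamma)$-functions with $\gamma<1$.
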